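# Minimax PAC Item Selection from Relative Feedback with Item Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays subsets of exactly $k$ out of $n$ items, observes Plackett-Luce winners, and seeks an $(\epsilon,\delta)$-PAC best item. Log-scores are inner products of unit item vectors with an unknown query, multiplied by a sharpness $\beta$. The item correlation matrix is known and has rank at most $d$. For constant sharpness we prove that the minimax sample complexity is
$$\Theta\left(\frac{(d+k)\ln(1/\delta)+k\ln d+d\min\{d,\ln(n/d)\}}{\epsilon^2}\right).$$
Arbitrary sharpness costs only an additive term that is free of $\epsilon$. For $d\ge6$ the complexity is then $(d+k)/\epsilon^2+\min\{n/k,\,d\ln\beta\}$, up to factors polylogarithmic in $n/\delta$.

## 1 Introduction

Retrieval and recommendation systems often learn only which of several displayed items a user chose. They also hold item embeddings, so a choice among a few items carries information about many others.

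Anonymous (n.d.) studies this situation under the Plackett-Luce (PL) model with subsets of fixed size $k$ (there called $n_s$). Theorem 1 of that paper gives the bound $O(\frac n{\epsilon^2}\ln\frac n{k\delta})$ for *Dynamic Elimination* (DE), which ignores the embeddings. Theorem 4 gives a bound for *Dynamic Elimination by Correlation* (DEBC), but requires a block structure and four further conditions. As that paper observes, the inferred updates of DEBC can otherwise be systematically wrong.

We ask how many plays are needed when the correlation matrix is arbitrary apart from its rank $d$. Put
$$h=\min\{d,\ln(n/d)\},\qquad D=(d+k)\ln\tfrac1\delta+k\ln d+dh,\qquad \Gamma=\min\{n/k,\ d\ln\beta\}.$$
We make three contributions.

1. We give an algorithm, *Elimination by Matchings* (EM), that uses $O(D/\epsilon^2)$ plays in the embedding model of Anonymous (n.d.). For fixed $d$ and $k$ this is bounded as $n\to\infty$, whereas the DE bound grows like $n\ln n$.
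2. We give a *Screening* procedure that extends EM to every sharpness, at an additive cost of $O((d+k+\Gamma)\ln^5n\,\ln\frac1\delta)$. The dependence on $\beta$ is logarithmic, although win probabilities can be exponentially small in $\beta$.
3. We prove that every adaptive algorithm needs $\Omega(D/\epsilon^2)$ plays, and also $\Omega(\Gamma/\ln n)$ plays when $d\ge6$.

## 2 Related Work

Without features, Saha & Gopalan (2019) prove an upper bound $O(\frac n{\epsilon^2}\ln\frac k\delta)$ for fixed-size subsets and a lower bound $\Omega(\frac n{\epsilon^2}\ln\frac1\delta)$. Saha & Gopalan (2020) and Haddenhorst et al. (2021) give instance-dependent bounds. These algorithms play every item.

The closest work with features is Gupta et al. (2021). It identifies the best item in $\tilde O(d^2/(k\kappa^2\Delta^2))$ plays, where $\Delta$ is the smallest gap and $\kappa$ bounds the softmax curvature from below. This $\kappa$ is $O(1/k)$ for nearly equal scores and can be exponentially small in $\beta$. Curvature also enters the bounds for logistic bandits (Jun et al., 2021) and best-assortment identification (Lee & Oh, 2026). For policy learning from pairwise preferences, Chen et al. (2025) obtain polynomial dependence on the reward range. For numerical rewards, Maiti et al. (2026) determine the non-adaptive rate and show that adaptivity can beat it. A lower bound for fixed designs would therefore not suffice here.

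We borrow several techniques. The determinant exchange argument comes from work on volumetric spanners (Bhaskara et al., 2023). The halving subroutine is a routine variant of those of Even-Dar et al. (2006) and Saha & Gopalan (2019). Inference from a sorted sample, and hard instances built from quadratics at geometric scales, go back to Kane et al. (2017). Hopkins et al. (2020) treat noisy comparisons by separating well-ordered points from clusters. Our sampling argument follows Clarkson (1995). One of our lower bounds combines the incoherent vectors of DeVore (2007) with a multi-task product, as in Cohen et al. (2017).

## 3 Preliminaries and Problem Setup

**Notation** Throughout, $2\le k,d\le n$, $\beta\ge1$, $0<\epsilon\le1/100$ and $0<\delta\le1/4$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between uses. We write $\sigma(x)=1/(1+e^{-x})$ and $L=\lceil\ln4n\rceil$.

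**Feedback Model** Item $i$ has a unit vector $v_i$, a log-score $u_i=\beta\,q\cdot v_i$ and a score $\theta_i=e^{u_i}$. The query $q$ is unknown and $|q|\le1$. (An unused coordinate makes $|q|=1$.) A play of a set $G$ of exactly $k$ items returns $i\in G$ with probability $\theta_i/\theta(G)$, where $\theta(G)=\sum_{j\in G}\theta_j$. The embedding model of Anonymous (n.d.) has $\beta=1$, and its experiments vary $\beta$.

The learner knows $\beta$ and the correlation matrix $(v_i\cdot v_j)$. Factoring this matrix recovers the vectors up to an isometry, so we treat them as known. Our upper bounds need only that every $v_i$ lies within $\epsilon/(40\beta)$ of a known subspace $U$ of dimension at most $d$. This holds in particular when the rank is at most $d$.

**Performance Objective** Fix a best item $i^*$ and write $u^*=u_{i^*}$. The *gap* of $i$ is $u^*-u_i$. Item $i$ is $\epsilon$-optimal if $\sigma(u_i-u^*)>\frac12-\epsilon$. A gap below $4\epsilon$ is sufficient for this, and a gap below $5\epsilon$ is necessary.

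Let $N^*$ be the least $N$ with the following property. For every correlation matrix of rank at most $d$, some algorithm makes at most $N$ plays and, for every $q$, returns an $\epsilon$-optimal item with probability at least $1-\delta$. We count only plays, not computation. A procedure that exceeds its stated budget is aborted, and this counts as a failure.

## 4 Estimating Score Differences with Item Correlations

**Scheduling duels** A *job* is a pair of items that requests *duels*, meaning plays that contain both items and are won by one of them. We serve many jobs together, in two phases.

- *Main phase.* While the pending jobs cover at least $k$ items, collect pending jobs until they cover $k$ or $k+1$ items. In the second case drop a uniformly random item. Play the resulting set.
- *Final phase.* Play all items of the pending jobs, filling the set from a given *padding set* $P$ of $k$ items.

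**Geometry** For a scale $\eta\in[\epsilon/10,1/3]$, put $x_i=(\beta/\eta)v_i$ and $g=\eta q$. Then $u_i=g\cdot x_i$, $|g|\le\eta$, and each $x_i$ is within $1/4$ of $U$. For a list $M$ of pairs $e=(i,j)$, define
$$z_e=x_i-x_j,\qquad V_M=I+\sum_{e\in M}z_ez_e^\top,\qquad \|z\|_M^2=z^\top V_M^{-1}z.$$
A *matching* always consists of $4d$ disjoint pairs.

**Lemma 1 (Spanning matchings)** *Partition a set of items into classes. Let $M$ maximize $\det V_M$ among matchings whose pairs each lie within a class. Then $\|x_i-x_j\|_M\le1$ for all unmatched $i,j$ in a common class.*

**Lemma 2 (Inferred estimates)** *Let $\ell\ge1$ be an integer.*

*(a) Suppose that the log-scores within each pair of a matching $M$ differ by at most 15, and that $u_p\le u_i+15$ for all $p\in P$ and all matched $i$. Then $O((d+k)\ell/\eta^2+k\ln d)$ plays yield a function $\hat g$ such that, for each fixed $z$ with $\|z\|_M\le2$,*
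$$\Pr\big(|\hat g(z)-g\cdot z|>3\eta\big)\le2e^{-\ell}.$$

*(b) Consider at most $k/(8d)$ disjoint matchings whose items have gaps at most 15. One can obtain independent such functions for all of them, at the same total cost except with probability $e^{-\ell}$.*

**Proof (sketch)** Lemma 1 follows by exchanging one pair. For Lemma 2, artificial exponential waiting times turn duels into exactly unbiased observations of $u_i-u_j$. Disjoint pairs give independent observations, so ridge regression applies directly. The full proofs are in Appendix A.1.

## 5 Algorithm: Elimination by Matchings

### 5.1 Algorithm Overview

EM measures a few matchings, infers the other scores, and keeps $O(d)$ candidates. When $k$ is large, the spare positions in the played set hold further matchings. The last step uses no correlations.

**Lemma 3 (Halving)** *Suppose $A$ contains an item of gap at most 15, and let $\eta\le1$. Then $O((|A|\ln\frac1\delta+k\ln\frac{|A|}\delta)/\eta^2)$ plays find $i\in A$ with $u_i\ge\max_Au-\eta$, with probability at least $1-\delta$.*

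**Algorithm 1: EM**

**Input:** a set $A$ of items with gaps at most 15.

**Initialize:** $\eta=\epsilon/10$, $J=\max\{1,\lfloor k/(8d)\rfloor\}$, $J'=\min\{J,\lfloor(|A|-1)/(8d)\rfloor\}$ and $\ell=\lceil C(\ln\frac1\delta+h/J)\rceil$.

1. If $J'=0$, keep all of $A$ and go to step 6.
2. For $j=1,\dots,J'$, choose a matching $M_j$ of maximum determinant among the unused items of $A$. Items of $M_j$ have *depth* $j-1$. Items never used have depth $J'$. Let $o$ be one of the latter.
3. Obtain $\hat g_1,\dots,\hat g_{J'}$ from Lemma 2. Use part (a) with any $P$ if $J=1$, and part (b) otherwise.
4. For an item $i$ of depth $j\ge1$, let $\hat u_i$ be the median of $\hat g_t(x_i-x_o)$ over $t\le j$. If $d<\ln(n/d)$, use the net estimate of Appendix A.2 instead at depth $J$.
5. Keep the items of $M_1$ and the $d+1$ items with largest $\hat u_i$ (all of them if there are fewer).
6. Apply Lemma 3 to the kept items with parameters $\eta$ and $\delta/2$.

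### 5.2 Sample Complexity and Correctness of EM

**Theorem 1 (Constant sharpness)** *If $i^*\in A$ and all gaps in $A$ are at most 15, then EM is $(\epsilon,\delta)$-PAC with $O(D/\epsilon^2)$ plays. In particular, $N^*=O(D/\epsilon^2)$ for $\beta\le7$.*

**Proof (sketch)** With high probability, at most $d$ items are badly estimated and $i^*$ is not one of them. Hence a nearly best item is kept. The full proof is in Appendix A.2.

**Remarks** The number 15 can be replaced by any constant, so the theorem covers every fixed $\beta$. Even at full rank, $D=O(n\ln\frac1\delta+k\ln n)$.

## 6 Algorithm: Screening

### 6.1 Algorithm Overview

For $\beta>7$ we first construct a valid input for EM. Large score differences are too costly to measure, but their signs are cheap to find.

**Lemma 4 (Approximate sorting)** *For a set $S$ of items, $O(|S|L^2)$ plays achieve the following except with probability $e^{-CL}$. After $O(kL)$ items are discarded, the rest are partitioned into clusters $K_1,K_2,\dots$ with pivots $c_a\in K_a$, such that $u_{c_a}-u_{c_{a+1}}\ge1$ and $|u_i-u_{c_a}|\le3$ for all $i\in K_a$.*

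Items of $K_a$ have *level* $a$. Screening uses the scale $\eta=1/3$ and maintains an active set $A$. It runs in one of two modes, each of which specifies a sampling law $\mu$ and a rule for marking clusters.

- **Winner mode** ($n/k<d\ln\beta$). The law $\mu$ is that of the winner of a uniformly random $k$-subset of $A$. The first $L+4$ clusters are marked.
- **Chain mode** (otherwise). The law $\mu$ is uniform on $A$. Build a chain for as long as possible, starting from any $t_0\in K_1$ and $t_1\in K_8$. For $a\ge1$, put
$$Z_a=((t_0,t_1),\dots,(t_{a-1},t_a)),\qquad B_a=\{i:\|x_i-x_{t_a}\|_{Z_a}\le0.9\}.$$
Among the clustered items outside $B_a$ with level at least $\mathrm{level}(t_a)+7$, let $t_{a+1}$ be one of smallest level. For each $a\ge0$, mark the seven levels starting at $\mathrm{level}(t_a)$.

**Algorithm 2: Screening**

**Initialize:** $A=[n]$, and an empty collection of item sets called *bundles*.

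Repeat steps 1–5 for $2L$ rounds.

1. If $|A|<k$, make each item of $A$ a bundle and go to step 6.
2. Draw $m=\lceil C(d+k+\Gamma)L^2\rceil$ independent samples from $\mu$. Sort the set $S$ of sampled items by Lemma 4, and mark clusters.
3. Let $P$ consist of the $k$ clustered items of largest level (all of them if there are fewer). Take the marked clusters, with $P$ removed, as classes. If a matching exists, choose $M$ as in Lemma 1 and run Lemma 2(a) with $\ell=CL$. Then choose an unmatched *anchor* in each class that has one.
4. The *ball* of an anchor $y$ is $\{i:\|x_i-x_y\|_M\le1\}$. Form a bundle from those active members of the ball whose estimate $\hat g(x_i-x_y)$ is within 2 of the largest such estimate.
5. Call an item *exceptional* if it was discarded, lies in $P$, or is matched. If no matching exists, all items in marked clusters are also exceptional. Make each exceptional item a bundle. Let $X$ be the union of the exceptional items, the balls and, in chain mode, the sets $B_a$. Set $A\leftarrow A\setminus X$.

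After the loop:

6. Choose one representative per bundle. Find a reference item among them by Lemma 3, with accuracy 1 and failure probability $1/100$. Give every other representative $CL$ duels against the reference. Return the union of the bundles whose representative is the reference or wins at least a fraction $\sigma(-5)$ of its duels.

### 6.2 Sample Complexity and Correctness for Arbitrary Sharpness

**Theorem 2 (Arbitrary sharpness)** *For every $\beta\ge1$,*
$$N^*=O\left(\min\left\{\frac D{\epsilon^2}+(d+k+\Gamma)\ln^5n\,\ln\frac1\delta,\ \ \frac{n\ln(1/\delta)+k\ln n}{\epsilon^2}\right\}\right).$$

**Proof (sketch)** The set $X$ has a short description and covers the relevant samples, so it covers most of the relevant mass of $\mu$. Each round therefore shrinks $|A|$ in chain mode and $\theta(A)$ in winner mode. The best item can leave $A$ only inside a bundle. The full proof is in Appendix A.3.

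## 7 Lower Bounds

**Theorem 3 (Lower bounds for adaptive algorithms)** *For every $\beta\ge1$, $N^*\ge cD/\epsilon^2$. If $d\ge6$, then also*
$$N^*\ge c\min\{n/k,\ d\ln\beta/\ln n\}.$$

**Proof (sketch)** Orthogonal items give the first two terms of $D$, and products of incoherent vectors give the third. For the last bound, we let one hidden item jump to the top while the order outside its own group is preserved. The full proof is in Appendices A.4 and A.5.

**Remarks** Theorems 1–3 give $N^*=\Theta(D/\epsilon^2)$ for constant $\beta$, and for every $\beta$ once $\epsilon^{-2}\ge\ln\beta\,\ln^5n$. They also show that the DE bound needs a correction for very large subsets. At $k=d=n$ and fixed $\delta$ it reads $O(n/\epsilon^2)$, while $\Omega(n\ln n/\epsilon^2)$ plays are necessary.

## 8 Conclusion

We determined the minimax cost of PAC item selection with rank-$d$ correlations, up to constants, when the sharpness is constant or $\epsilon$ is small. For the remaining parameters with $d\ge6$, a polylogarithmic gap is left. Closing that gap, treating the sharpness term for $d<6$, and finding the optimal cost for each individual correlation matrix remain open.

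## Appendix A: Proofs

We use two standard facts.

**(F1)** If each trial succeeds with conditional probability at least $p$, then $C(T+t)/p$ trials contain $T$ successes except with probability $e^{-t}$.

**(F2)** If $j$ independent estimates each miss an interval with probability at most $p$, their median misses it with probability at most $(4p)^{j/2}$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1** Write $V=V_M$. Then $\sum_e\|z_e\|_M^2=\operatorname{tr}(I-V^{-1})$. In the semidefinite order, $I-V^{-1}$ is at most both $I$ and $V-I$. Its trace over $U$ is therefore at most $d$. Each $z_e$ is within $1/2$ of $U$, so its trace over $U^\perp$ is at most $4d/4=d$. Hence some pair $e$ has $\|z_e\|_M^2\le1/2$.

Replace $e$ by $(i,j)$ and put $z=x_i-x_j$. The determinant is multiplied by
$$(1-\|z_e\|_M^2)(1+\|z\|_M^2)+(z_e^\top V^{-1}z)^2.$$
This is at most 1 by maximality, so $\|z\|_M\le1$. ∎

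**Two properties of the scheduler** First, given that $i$ or $j$ wins a set containing both, $i$ wins with probability $\sigma(u_i-u_j)$, whatever the set. The outcomes of any one job can therefore be drawn in advance as an i.i.d. sequence. For disjoint jobs we can draw independent sequences for all jobs at once. Each play then first selects a pending pair contained in the set, or another item, with the PL probabilities. If it selects a pair, it reads that pair's next outcome.

Second, each main-phase play gives a duel to some pending job with probability at least $1/3$. This is clear if no item is dropped. Otherwise, each item of the collected set $G'$ has a partner in $G'$, and both remain with probability $\frac{k-1}{k+1}$. The probability of a duel is then at least $\sum_{i\in G'}\frac{k-1}{k+1}\frac{\theta_i}{\theta(G')}\ge\frac13$.

**Proof of Lemma 2** Let $r=\ell\lceil500/\eta^2\rceil$. Each pair requests duels until both members have won $r$ times.

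*Accuracy.* Separate the duels in the pre-drawn sequence of $e=(i,j)$ by independent $\mathrm{Exp}(1)$ times. The wins of $i$ and of $j$ form independent Poisson processes, with rates $\sigma(u_i-u_j)$ and $\sigma(u_j-u_i)$. Let $E^i_t$ and $E^j_t$ be their $t$-th interarrival times. The variables
$$Y_{e,t}=\ln E^j_t-\ln E^i_t\qquad(e\in M,\ t\le r)$$
are independent, with mean $u_i-u_j=g\cdot z_e$ and variance $\pi^2/3$.

Given $z$, put $a_e=z_e^\top V^{-1}z$. Then
$$\sum_ea_ez_e=z-V^{-1}z,\qquad \sum_ea_e^2+|V^{-1}z|^2=\|z\|_M^2\le4.$$
Thus $\sum_ea_eY_{e,t}$ estimates $g\cdot z$ with bias at most $2\eta$ and variance at most $4\pi^2/3$. By Chebyshev's inequality, an average over $\lceil500/\eta^2\rceil$ values of $t$ errs by more than $3\eta$ with probability at most $1/32$. Let $\hat g(z)$ be the median of $\ell$ disjoint averages. By (F2), it fails with probability at most $8^{-\ell/2}\le e^{-\ell}$.

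A matching that does not finish within its budget reports $\hat g=0$. It remains to bound the probability of this by $e^{-\ell}$.

*Cost in (a).* Each member of a pair wins a duel with probability at least $\sigma(-15)$. By (F1) and a union bound, except with probability $e^{-\ell}/4$, the jobs need $O(dr)$ duels in total and $O(r+\ln d)$ duels each. Condition on outcome sequences with this property.

By (F1), the main phase takes $O(dr)$ plays except with probability $e^{-\ell}/4$. In the final phase, every play is either a duel or a win for padding. Fix a job $e$ and consider, while $e$ is pending, the plays won by $e$ or by padding. Each is won by $e$ with conditional probability at least $1/(1+e^{15}k)$. By (F1), padding wins $O(k(r+\ln d))$ times before $e$ finishes, except with probability $e^{-\ell}/(16d)$. A union bound over the $4d$ jobs covers the job that finishes last, which proves (a).

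*Cost in (b).* Play one fixed $k$-set containing all the matchings a Poisson number of times, with mean $T=Ck(r+\ln d)$. The pairs receive independent Poisson numbers of duels, with means at least $e^{-15}T/k$. These numbers are independent of the outcome sequences, so the reported functions are independent. By the bound on job lengths above and Poisson tail bounds, each matching finishes except with probability $e^{-\ell}$. The number of plays exceeds $2T$ with probability at most $e^{-\ell}$. ∎

### A.2 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3** Suppose $i$ and $j$ win a set with probabilities $p_i\ge c/k$ and $p_j\le e^{-\gamma}p_i$, where $\gamma\le1$. By the Chernoff bound, the probability that $j$ wins at least as often as $i$ in $T$ plays is at most
$$\big(1-(\sqrt{p_i}-\sqrt{p_j})^2\big)^T\le e^{-cT\gamma^2/k}.\tag{1}$$

In round $t\ge1$, put $\eta_t=0.95^t\eta/40$ and $\delta_t=2^{-t-2}\delta$. While at least $k$ items survive, form as many disjoint $k$-sets of survivors as possible. Play each $\lceil Ck\eta_t^{-2}\ln(1/\delta_t)\rceil$ times and delete its $\lfloor k/2\rfloor$ least frequent winners.

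Suppose the largest surviving log-score drops by more than $\eta_t$. Then at least $k/2$ items in the set of the best survivor were worse by $\eta_t$ and yet won at least as often. By (1), the expected number of such items is at most $k\delta_t$, so this has probability at most $2\delta_t$. The total drop is therefore at most $\eta/2$, except with probability $\delta/2$.

Each round deletes at least a sixth of the survivors. Since $5/6<0.95^2$, the rounds cost $O(|A|\eta^{-2}\ln\frac1\delta)$ in total.

Finally, pad the survivors to a $k$-set, play it $\lceil Ck\eta^{-2}\ln(|A|/\delta)\rceil$ times, and return the survivor with most wins. The best survivor has gap at most 16. By (1), this step loses at most $\eta/2$ except with probability $\delta/2$. ∎

**The net estimate** Let $\pi$ be the orthogonal projection onto $U$. Let $K$ be the convex hull of the vectors $\pm\pi(x_i-x_o)$ over items $i$ of depth $J$. By Lemma 1 and $\|\cdot\|_M\le|\cdot|$, every $y\in K$ satisfies $\|y\|_{M_t}\le3/2$ for all $t\le J$. The standard volume argument gives a set $\mathcal N\subseteq K$ with $|\mathcal N|\le5^d$ and $K\subseteq\mathcal N+K/2$.

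Choose a linear function $f$ that is within $3\eta$ of $\operatorname{median}_t\hat g_t(y)$ at every $y\in\mathcal N$, taking $f=0$ if there is none. Set $\hat u_i=f(\pi(x_i-x_o))$.

Suppose all these medians are within $3\eta$ of $g\cdot y$. Then $f$ exists, and $s=\sup_{y\in K}|f(y)-g\cdot y|$ satisfies $s\le6\eta+s/2$. Projection adds an error of at most $\eta/2$. Hence every $\hat u_i$ at depth $J$ is within $13\eta$ of $u_i-u_o$.

**Proof of Theorem 1** If $J'=0$, then $|A|\le8d$ and Lemma 3 suffices. Otherwise, call an item of positive depth *bad* if $|\hat u_i-(u_i-u_o)|>13\eta$.

An item of depth $j$ has $\|x_i-x_o\|_{M_t}\le1$ for all $t\le j$, by Lemma 1. By Lemma 2 and (F2), a median over $j$ matchings errs by more than $3\eta$ with probability at most $(8e^{-\ell})^{j/2}\le e^{-j\ell/4}$. We use this in three ways.

- Each depth below $J$ contains at most $8d$ items. The expected number of bad items at these depths is at most $\sum_{j\ge1}8de^{-j\ell/4}\le d\delta/100$.
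- If $h=\ln(n/d)$, the expected number of bad items at depth $J$ is at most $ne^{-J\ell/4}\le d\delta/100$.
- Otherwise $h=d$, and depth $J$ contains no bad item except with probability $5^de^{-J\ell/4}\le\delta/100$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ there are at most $d$ bad items, $i^*$ is not bad, and the budget is respected. In that case either $i^*$ is kept, or some kept item is not bad and has an estimate at least $\hat u_{i^*}$. So a kept item has gap at most $26\eta$. Except with a further probability $\delta/2$, step 6 returns an item of gap at most $27\eta<4\epsilon$.

Since $(d+k)/J\le17d$, step 3 costs $O(D/\epsilon^2)$. At most $9d+1$ items are kept, so step 6 also costs $O(D/\epsilon^2)$. For $\beta\le7$, take $A=[n]$. ∎

### A.3 Proofs of Lemma 4 and Theorem 2

Here "with high probability" means except with probability $e^{-CL}$. This permits union bounds over polynomially many events.

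**Proof of Lemma 4** Run quicksort, treating all groups at one recursion depth together. Each group chooses a uniformly random pivot, and each other member requests $CL$ duels against it. Run only the main phase of the scheduler, and discard the non-pivots whose jobs are unfinished. There are fewer than $k$ of them. By (F1), one depth costs $O(|S|L)$ plays with high probability.

An item with win rate above $\sigma(2)$ enters the upper subgroup. An item with win rate below $\sigma(-2)$ enters the lower subgroup. The others join the pivot's cluster. With high probability all completed win rates are accurate to within $0.07$, which is less than both $\sigma(3)-\sigma(2)$ and $\sigma(2)-\sigma(1)$. Upper items then exceed the pivot's log-score by at least 1, lower items fall short by at least 1, and cluster members are within 3. Listing the clusters in quicksort order gives the stated inequalities.

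With conditional probability at least $1/2$, a pivot has at most $3/4$ of its group on either side in the true order. By (F1) along each item's recursion path, the depth is $O(L)$ with high probability. ∎

**Proof of Theorem 2** The second bound is Lemma 3 with $A=[n]$ and $\eta=\epsilon$. For the first, we may assume $\beta>7$. We show that, with probability at least $3/4$, Screening uses $O((d+k+\Gamma)L^5)$ plays and returns a set that contains $i^*$ and has all gaps at most 15. We work on the event that every sort succeeds.

*Step 1: the chain is short.* For $a\ge1$, appending $t_{a+1}$ multiplies $\det V_{Z_a}$ by more than $1.81>e^{1/2}$. Each difference vector has length at most $6\beta$ and lies within $1/2$ of $U$. Fischer's determinant inequality for $U\oplus U^\perp$, followed by AM–GM, gives
$$e^{(a-1)/2}\le\det V_{Z_a}\le(1+36\beta^2a/d)^d\,e^{a/4}.$$
So the chain has length $O(d\ln\beta)$, which is $O(\Gamma)$ in chain mode.

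*Step 2: no $B_a$ contains $i^*$.* Consecutive chain items are at least seven levels apart, so their log-scores decrease by at least 1. Put $\Delta=u_{t_0}-u_{t_a}\ge1$. The decreases are positive and sum to $\Delta$, so $g^\top V_{Z_a}g\le\frac19+\Delta^2$. For $i\in B_a$, Cauchy–Schwarz gives
$$u_i-u_{t_a}\le0.9\sqrt{\tfrac19+\Delta^2}<\Delta.$$
Hence $u_i<u_{t_0}$.

*Step 3: bundles are narrow.* Log-scores within a cluster differ by at most 6. Also $u_p\le u_i+6$ for $p\in P$ and matched $i$. Lemma 2(a) therefore applies, and with high probability all estimates in step 4 are accurate to within 1. Log-scores in a bundle then differ by at most 4. If $i^*$ is active and lies in a ball, it belongs to that ball's bundle. With Step 2, this shows that $i^*$ can leave $A$ only inside a bundle.

*Step 4: $X$ covers most of $\mu$.* In winner mode let $\Lambda$ be the set of items with gap greater than $L$. In chain mode let $\Lambda=\emptyset$. We claim that $S\subseteq X\cup\Lambda$.

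Discarded items are exceptional. By Lemma 1, every item of a marked cluster is exceptional or lies in a ball. In winner mode, an unmarked item has level at least $L+5$, hence gap at least $L+1$. In chain mode, take an unmarked item $i$, and let $t_a$ be the last chain item whose level is at most that of $i$. Then $a\ge1$ and $\mathrm{level}(i)\ge\mathrm{level}(t_a)+7$. The next chain item either does not exist or has larger level than $i$, so $i\in B_a$. This proves the claim.

If no matching exists, the classes contain at most $8d$ items plus one per class. So in all cases $X$ is determined by $O(\Gamma+d+kL)$ item indices, which list the chain, the matching, the anchors and the exceptional items. It therefore belongs to a fixed family of $\exp(O((d+k+\Gamma)L^2))$ sets. A fixed set of $\mu$-measure below $7/8$ contains all samples with probability at most $(7/8)^m$. By a union bound, with high probability,
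$$\mu\big(A\setminus(X\cup\Lambda)\big)\le1/8.\tag{2}$$

*Step 5: $i^*$ enters a bundle.* In chain mode, (2) divides $|A|$ by at least 8 in each round, so no item stays active through $2L$ rounds.

In winner mode, suppose $i^*\in A$ and let $a=|A|$. Given that $i$ is in the random set, its companions have expected total score at most $k\theta(A)/a$. By Jensen's inequality,
$$\mu(i)\ge\frac ka\cdot\frac{\theta_i}{\theta_i+k\theta(A)/a}\ge\frac12\min\left\{\frac ka,\frac{\theta_i}{\theta(A)}\right\}.$$
Since $m\ge CLn/k$, with high probability every item with $\theta_i/\theta(A)\ge k/a$ is sampled, and so lies in $X\cup\Lambda$. All other items satisfy $\theta_i\le2\mu(i)\theta(A)$. By (2), $\theta(A\setminus(X\cup\Lambda))\le\theta(A)/4$. Moreover, $\theta(\Lambda)\le ne^{-L}\theta_{i^*}\le\theta(A)/4$.

Thus $\theta(A)$ at least halves in each round that starts with $i^*$ active. Initially $\theta(A)\le n\theta_{i^*}$, so $i^*$ cannot stay active through $2L$ rounds. In either mode, an early exit at step 1 also places an active $i^*$ in a bundle.

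*Step 6: the output is valid.* The representative of a bundle containing $i^*$ has gap at most 4. So the reference has gap at most 5, with probability at least $0.99$. Play it with $k-1$ representatives at a time, padding if needed. It wins each play with probability at least $e^{-5}/k$. With high probability, $O(kL)$ plays per set supply the required duels and all win rates are accurate to within $0.004<\sigma(-5)-\sigma(-6)$.

A bundle containing $i^*$ is then returned, because its true win rate is at least $\sigma(-4)$. Every returned item has gap at most $5+6+4=15$.

*Step 7: cost and confidence.* Each round costs $O(mL^2)$, and there are $O(m)$ bundles in all. The total cost is $O(mL^3)=O((d+k+\Gamma)L^5)$.

Run Screening $O(\ln\frac1\delta)$ times independently, and keep the items returned by more than half of the runs. With probability at least $1-\delta/2$, more than half of the runs succeed. Then $i^*$ is kept, and every kept item was returned by a successful run. Apply Theorem 1 to the kept items with failure probability $\delta/2$. ∎

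### A.4 Proof of Theorem 3: the term $D/\epsilon^2$

Consider a PAC algorithm with at most $N$ plays, and put $\gamma=20\epsilon$. All instances in this section have $|\beta q|\le1$, so they are admissible for every $\beta\ge1$. For two of them, one play of $G$ has divergence
$$\mathrm{KL}\le\frac4k\sum_{i\in G}(u_i-u_i')^2.\tag{3}$$
Indeed, by Taylor's theorem for log-sum-exp, the divergence is half the variance of $u-u'$ under an intermediate PL law. The probabilities of that law are at most $e^2/k$.

We combine (3) with the chain rule and data processing. We write $\mathrm{kl}$ for the binary divergence.

**The terms $(d+k)\ln(1/\delta)$ and $k\ln d$** Let $v_i=e_i$ for $i<d$, and $v_i=e_d$ otherwise. Compare $\beta q=\gamma e_d$ with $\beta q=\gamma e_d+2\gamma e_j$, where $j<d$. Their sets of $\epsilon$-optimal items are disjoint. Let $N_j$ be the expected number of plays containing $j$ under the first instance. Then
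$$16\gamma^2N_j/k\ge\mathrm{kl}(1-\delta,\delta)\ge c\ln(1/\delta).$$
Since $N\ge N_1$ and $kN\ge\sum_{j<d}N_j$, we get $N\ge c(d+k)\epsilon^{-2}\ln\frac1\delta$.

Next take $\beta q=\gamma e_j$ with $j<d$ uniform. By (3), each transcript law has divergence at most $4\gamma^2N/k$ from the law under $q=0$. Fano's inequality gives $4\gamma^2N/k\ge\frac34\ln(d-1)-\ln2$. This yields $N\ge ck\epsilon^{-2}\ln d$ for large $d$. For bounded $d$ the previous bound implies it.

**The term $dh$** We may assume that $h$ exceeds a large constant, since otherwise the first bound suffices.

*Construction.* Take a prime $p$ and integers $s\ge1$ and $F$ with
$$sp^2\le d,\qquad e^{48}p^2\le F\le p^3,\qquad F^s\le n.\tag{4}$$
Choose $F$ polynomials of degree at most two over $\mathbb F_p$, called *labels*. For a label $a$, let $\phi_a\in\mathbb R^{p^2}$ be the indicator of its graph divided by $\sqrt p$. Then $|\phi_a|=1$, and $0\le\phi_a\cdot\phi_b\le2/p$ for $a\ne b$.

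The item vectors are all the tuples $s^{-1/2}(\phi_{a_1},\dots,\phi_{a_s})$, with duplicates added to reach $n$ items. Draw a tuple $a^*$ uniformly, and let $\beta q$ be $\gamma$ times its vector. With $\alpha=\gamma/s$, the log-score of a tuple is $\alpha\sum_t\phi_{a_t}\cdot\phi_{a_t^*}$.

*Reduction to one coordinate.* Each wrong label adds at least $\alpha/2$ to the gap. An $\epsilon$-optimal item therefore has more than half of its labels right. So some coordinate $t$ is output correctly with probability at least $3/8$. Fix the other coordinates of $a^*$ so that this remains true. Let $\mathbb P_a$ be the law of the run when $a_t^*=a$. Let $\mathbb P_0$ be its law when block $t$ of $q$ is zero.

*Stopping argument.* The *exposure* of a label $a$ is the sum, over the plays so far, of the fraction of played items whose $t$-th label is $a$. Exposures sum to at most $N$. Let $E_a$ be the event that the exposure of $a$ reaches $\alpha^{-2}$ or that the output has $t$-th label $a$. With $y=N\alpha^2/p^2$,
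$$\frac1F\sum_a\mathbb P_a(E_a)\ge\frac38,\qquad \frac1F\sum_a\mathbb P_0(E_a)\le\frac{N\alpha^2+1}F\le\frac{p^2(1+y)}F.$$

Stop the run as soon as the exposure of $a$ reaches $\alpha^{-2}$. The stopped run determines $E_a$. By (3), the divergence of its law under $\mathbb P_a$ from its law under $\mathbb P_0$ is at most
$$4\alpha^2\big(\alpha^{-2}+1+4N/p^2\big)\le8+16y.$$
Average over $a$. By joint convexity of $\mathrm{kl}$, the bound $\mathrm{kl}(x,x')\ge x\ln(1/x')-\ln2$, and $\ln(1+y)\le y$, we obtain $17y+9\ge\frac38\ln(F/p^2)$. By (4),
$$N\ge c\,p^2s^2\ln(F/p^2)/\epsilon^2.\tag{5}$$

*Choice of parameters.* Given $s$, choose a prime $p\in[\frac12\sqrt{d/s},\sqrt{d/s}]$ by Bertrand's postulate.

If $n\le d^3$, take $s=1$ and $F=\min\{n,p^3\}$. Then $F/p^2\ge\min\{n/d,p\}\ge\frac12(n/d)^{1/4}$. As $h$ is large, (4) holds, and (5) gives $N\ge cd\ln(n/d)/\epsilon^2$.

If $n>d^3$, take the largest integer $s\le d/(4e^{96})$ with $(d/s)^{3s/2}\le n$. The value $s=1$ qualifies. With $F=p^3$, condition (4) holds, and (5) gives $N\ge cds\ln(d/s)/\epsilon^2$. By maximality, either $s\ge cd$ or
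$$3s\ln\frac ds\ge\frac32(s+1)\ln\frac d{s+1}>\ln n.$$
In both cases $N\ge cdh/\epsilon^2$. ∎

### A.5 Proof of Theorem 3: the sharpness term

Let $w=\lfloor d/3\rfloor-1\ge d/8$, $\rho=12n^3$ and $H=\lfloor\ln\beta/(4\ln\rho)\rfloor$. If $H=0$, then $d\ln\beta/\ln n=O(d)$ and Appendix A.4 suffices. Assume $H\ge1$.

*Construction.* Split $[n]$ into $Q=\min\{n,wH\}$ consecutive groups of size at most $2n/Q$. Label the groups in lexicographic order by distinct pairs in $[H]\times[w]$. Write $(l_i,a_i)$ for the label of the group of $i$. For a hidden item $j$, put $\Delta_i=l_i-l_j$ and
$$u_i=-\rho^{l_j}\Big[\,i\,(\rho^{\Delta_i}+\rho^{3\Delta_i})+\mathbf 1(a_i=a_j)\,3n\big((i-j)^2-1\big)\rho^{2\Delta_i}\Big].$$

*Admissibility.* As a function of $i$, this is a linear combination of the $3w+2$ features
$$i\rho^{l_i},\qquad i\rho^{3l_i},\qquad \mathbf 1(a_i=a)\,i^b\rho^{2l_i}\quad(a\in[w],\ b=0,1,2),$$
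none of which depends on $j$. The first two coefficients have magnitude at most 1. At most three others are nonzero, and these have magnitude at most $1/4$. So the coefficient vector has length at most 2.

Each item's feature vector has length at most $B=\sqrt5\,n^2\rho^{3H}$. Divide the features by $B$ and add one coordinate to obtain unit vectors. The rank is at most $3w+3\le d$, and $|\beta q|\le2B\le\rho^{4H}\le\beta$.

*Order of the items.* Write $u_i=-\rho^{l_j}(\rho^{\Delta_i}+\rho^{3\Delta_i})(i+\xi_i)$. Then:

- $\xi_j=-3n/2$;
- $\xi_i\ge0$ for all $i\ne j$;
- $\xi_i\le3n^3/\rho=1/4$ for $i$ outside the group of $j$.

Hence $u_j\ge n\rho$ and all other log-scores are negative, so only $j$ is $\epsilon$-optimal.

The factor $\rho^{l_j}(\rho^{\Delta_i}+\rho^{3\Delta_i})$ is at least $\rho$ and is nondecreasing in $i$. If $i$ lies outside the group of $j$, and $i'>i$ with $i'\ne j$, it follows that $u_i-u_{i'}\ge3\rho/4=9n^3$. Consider a set that omits $j$ and whose smallest index lies outside the group of $j$. That smallest index wins except with probability $ne^{-9n^3}$.

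*Counting.* Suppose $N\le\min\{n/k,Q\}/10$. Fix the algorithm's random seed, and run it against a responder that always names the smallest index. Call $j$ *touched* if it is played, shares a group with a response, or is output. The fraction of touched items is at most
$$\frac{kN}n+\frac{2N}Q+\frac1n\le\frac3{10}+\frac16.$$
If the hidden item is untouched, the true run coincides with this run except with probability $Nne^{-9n^3}$, and its output is then wrong. Averaged over the seed and a uniform $j$, the success probability is below $3/4$, a contradiction. Therefore
$$N^*\ge\tfrac1{10}\min\{n/k,\ wH\}\ge c\min\{n/k,\ d\ln\beta/\ln n\}.\qquad∎$$
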